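# A One-Inequality Proof of the DC Decomposition for the Gauge of a DC Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanquero and Carrizosa gave an explicit DC decomposition for the composition of a finite gauge with a mapping whose components have known DC decompositions. We prove their theorem, with the same hypotheses and constants, by applying the triangle inequality to a single vector identity. No duality, Lipschitz estimate, or composition rule is used. The argument extends to every finite sublinear function and yields the smallest coefficients that are valid for all DC mappings at once. Two short applications are included.

**Key Words.** Difference of convex functions, gauges, sublinear functions, location theory, compromise programming.

## 1. Problem Formulation

A real function on a convex set is DC if it equals $g-h$ for some convex $g$ and $h$. Stability of this class under composition, with suitable assumptions on the domains, goes back to Hartman (Ref. 1). Algorithms, however, need formulas for $g$ and $h$. For a gauge composed with a DC mapping, such formulas were obtained by Blanquero and Carrizosa (Ref. 2, Proposition 1.1). Adapting an argument of Tuy (Ref. 3), they write the gauge as a maximum of linear functions and decompose each of these separately. Maxima of this kind are also used in recent work on $L_p$-norms (Ref. 4). A different approach to compositions, due to Veselý and Zajíček (Refs. 5–6), estimates the gap in Jensen's inequality.

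This note gives a simpler proof of the theorem of Ref. 2. The use of Jensen gaps is taken from Refs. 5–6. The simplification is to treat these gaps as *coefficients in a nonnegative combination of vectors*, so that they need no separate estimate. Remark 1.1 compares the arguments.

Let $B\subset\mathbb R^m$ be convex, with the origin in its interior. Its gauge

$$\gamma(v)=\inf\{t>0: v\in tB\}$$

is finite, nonnegative, and positively homogeneous, with $\gamma(0)=0$. It is also subadditive, because $sB+tB\subset(s+t)B$ for $s,t>0$. Hence, it satisfies the triangle inequality

$$\gamma\Big(\sum_j c_jv_j\Big)\le\sum_j c_j\,\gamma(v_j),\qquad c_j\ge0,\quad v_j\in\mathbb R^m. \tag{1}$$

Below, $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$, and all convex functions are real-valued.

**Proposition 1.1** (Ref. 2). Suppose that $\gamma$ is a gauge on $\mathbb R^m$, that $\Omega\subset\mathbb R^n$ is convex, and that $f:\Omega\to\mathbb R^m$ has components $f_i=f_i^+-f_i^-$, where $f_i^+$ and $f_i^-$ are convex. Choose $M_i\ge\max\{\gamma(e_i),\gamma(-e_i)\}$, $i=1,\dots,m$. Then,

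$$h=\sum_{i=1}^m M_i(f_i^++f_i^-)\qquad\text{and}\qquad g=\gamma\circ f+h$$

are convex, so that $\gamma\circ f=g-h$ is a DC decomposition.

**Proof.** The function $h$ is convex, since $M_i\ge0$. Let $z=\lambda x+\mu y$, where $x,y\in\Omega$, $\lambda,\mu\ge0$, and $\lambda+\mu=1$. Put

$$a_i=\lambda f_i^+(x)+\mu f_i^+(y)-f_i^+(z),\qquad b_i=\lambda f_i^-(x)+\mu f_i^-(y)-f_i^-(z).$$

These numbers are nonnegative by convexity, and by their definition

$$f(z)=\lambda f(x)+\mu f(y)+\sum_{i=1}^m a_i(-e_i)+\sum_{i=1}^m b_ie_i. \tag{2}$$

Applying (1) to (2) gives

$$\gamma(f(z))\le\lambda\gamma(f(x))+\mu\gamma(f(y))+\sum_{i=1}^m M_i(a_i+b_i).$$

The last sum equals $\lambda h(x)+\mu h(y)-h(z)$. Thus, $g(z)\le\lambda g(x)+\mu g(y)$. □

An $L_p$-norm takes the value 1 at each $\pm e_i$, which gives Corollary 1.1 of Ref. 2.

**Corollary 1.1.** For $f$ as above and $1\le p\le\infty$, the function $\|f\|_p+\sum_i(f_i^++f_i^-)$ is convex on $\Omega$.

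**Remark 1.1.** We know of three other routes to Proposition 1.1.

(a) *Duality* (Refs. 2–3). One starts from the formula

$$\gamma(v)=\max_{u\in B^0}\langle u,v\rangle,\qquad B^0=\{u:\langle u,w\rangle\le1\ \text{for all } w\in B\}, \tag{3}$$

which rests on the separation theorem (Ref. 7, Theorem 14.5). One then deduces $|u_i|\le M_i$ on $B^0$, regroups $\langle u,f\rangle+h$ to see that it is convex, and takes the maximum over $u$.

(b) *Control functions* (Ref. 5, Propositions 1.13 and 4.1; Ref. 6, Proposition 1.3). For continuous $f_i^\pm$ and positive $M_i$, the result follows from the composition theorem of Veselý and Zajíček, with $\mathbb R^m$ normed by $\sum_iM_i|v_i|$. Specialized to this case, the argument has three estimates. The norm of $\lambda f(x)+\mu f(y)-f(z)$ is bounded by the Jensen gap of $h$. A Lipschitz bound then compares $\gamma(f(z))$ with $\gamma(\lambda f(x)+\mu f(y))$. Finally, the convexity of $\gamma$ is applied.

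(c) *Monotone composition.* One checks that $(r,s)\mapsto\gamma(r-s)+\sum_iM_i(r_i+s_i)$ is convex on $\mathbb R^{2m}$, checks that it is nondecreasing in each variable, and invokes the rule for composing such a function with convex ones. Ref. 2 uses this device for quotients.

These routes are already short, but each needs more than the proof above. Route (a) uses (3), of which (1) is an immediate consequence. Routes (b) and (c) use (1) to establish a Lipschitz or monotonicity property, and then argue further from that property. Here, the one application of (1) finishes the proof, without an auxiliary norm, function, or dual set.

Identity (2) also shows that $f_i^+$ is tied to the direction $-e_i$, and $f_i^-$ to the direction $e_i$. Keeping these directions apart gives the exact condition on the coefficients. Call $\sigma:\mathbb R^m\to\mathbb R$ *sublinear* if it satisfies (1); negative values are allowed. Such a function has $\sigma(cv)=c\,\sigma(v)$ for all $c\ge0$. Indeed, for $c>0$, apply (1) with $c$ and with $1/c$; the choice $v=0$, $c=2$ then gives $\sigma(0)=0$.

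**Proposition 1.2.** Let $\sigma:\mathbb R^m\to\mathbb R$ be sublinear, and let $P_i,Q_i\in\mathbb R$, $i=1,\dots,m$. The following statements are equivalent.

(i) $P_i\ge\sigma(-e_i)$ and $Q_i\ge\sigma(e_i)$ for every $i$.

(ii) For every $n$, every convex $\Omega\subset\mathbb R^n$, and all convex $f_i^\pm:\Omega\to\mathbb R$, the function $g=\sigma\circ f+h$ is convex, where $f_i=f_i^+-f_i^-$ and

$$h=\sum_{i=1}^m(P_if_i^++Q_if_i^-).$$

If (i) holds and all $P_i,Q_i$ are nonnegative, then $\sigma\circ f=g-h$ is a DC decomposition.

**Proof.** Assume (i). Applying (1) for $\sigma$ to (2), we obtain

$$\sigma(f(z))\le\lambda\sigma(f(x))+\mu\sigma(f(y))+\sum_{i=1}^m(P_ia_i+Q_ib_i).$$

The last sum is $\lambda h(x)+\mu h(y)-h(z)$, so $g$ is convex. If the coefficients are nonnegative, $h$ is convex too.

Assume (ii), fix $i$, and take $\Omega=[-1,1]$. Let $f_i^+(t)=t^2-1$, and let the other $2m-1$ functions vanish. Then $f(t)=(1-t^2)(-e_i)$, and so

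$$g(t)=[P_i-\sigma(-e_i)](t^2-1).$$

Convexity forces $P_i\ge\sigma(-e_i)$. If instead $f_i^-(t)=t^2-1$ is the only nonzero function, then

$$g(t)=[Q_i-\sigma(e_i)](t^2-1),$$

which forces $Q_i\ge\sigma(e_i)$. □

With $P_i=Q_i=M_i$, this shows that the bound on $M_i$ in Proposition 1.1 cannot be lowered if the formula is to hold for all $f$. Smaller values may suffice for a particular $f$.

Proposition 1.2 of Ref. 2, which concerns gauges with $B^0\subset\mathbb R^m_+$, is a special case. By (3), that hypothesis gives $\gamma(-e_i)=0$, so $P_i=0$ is admissible. The decomposition of ordered sums in Ref. 2 follows as well.

**Proposition 1.3** (Ref. 2). Let $\Omega$ and $f$ be as in Proposition 1.1, and let $f_{(1)}(x)\ge\dots\ge f_{(m)}(x)$ be the sorted components of $f(x)$. Then the functions

$$g_0=\sum_{i=1}^mf_i^-,\qquad g_k=f_{(1)}+\dots+f_{(k)}+g_0,\quad k=1,\dots,m,$$

are convex. Consequently,

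$$f_{(1)}+\dots+f_{(k)}=g_k-g_0\qquad\text{and}\qquad f_{(k)}=g_k-g_{k-1}$$

are DC decompositions.

**Proof.** The function $g_0$ is a sum of convex functions. For $k\ge1$, the function $\sigma_k(v)=\max_{|I|=k}\sum_{i\in I}v_i$ is sublinear, with $\sigma_k(e_i)=1$ and $\sigma_k(-e_i)\le0$. Apply Proposition 1.2 with $P_i=0$ and $Q_i=1$. □

## 2. Applications

We return to the two models treated in Ref. 2 and record what is gained by separating the coefficients of $f_i^+$ and $f_i^-$.

**2.1. Facility Location.** Suppose that a facility must lie on a curve $w:[0,1]\to\mathbb R^2$, such as the boundary of a forbidden region, and that $w_i=w_i^+-w_i^-$ with $w_i^\pm$ convex. Given demand points $d_1,\dots,d_N$ and gauges $\gamma_1,\dots,\gamma_N$, the cost is

$$F(t)=\sum_{j=1}^N\gamma_j(w(t)-d_j).$$

Apply Proposition 1.2 to each term, absorbing $-d_j$ into the functions $w_i^+$ and discarding additive constants. This gives the DC decomposition $F=(F+h)-h$, where

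$$h=\sum_{j=1}^N\sum_{i=1}^2\big[\gamma_j(-e_i)\,w_i^++\gamma_j(e_i)\,w_i^-\big].$$

For norms, these are the smallest coefficients allowed by Proposition 1.1. For asymmetric gauges, some of them can be smaller.

**Example 2.1.** Let $N=1$ and $\gamma_1(v)=\|v\|_2+\alpha v_1$, with $0<\alpha<1$. Proposition 1.1 requires a coefficient of at least $1+\alpha$ for $w_1^+$, whereas the formula above uses $1-\alpha$.

**2.2. Multiple-Criteria Decision Making.** Let the criteria $f_i=f_i^+-f_i^-$, with $f_i^\pm$ convex, have finite suprema $\bar f_i$ on a convex set $X$. Compromise programming minimizes $\|r\|_p$ over $X$, where $1\le p\le\infty$, the weights $c_i$ are positive, and

$$r_i=c_i(\bar f_i-f_i)=c_i(\bar f_i+f_i^-)-c_if_i^+\ge0.$$

Let $v_+$ denote the componentwise positive part of $v$, and put $\sigma(v)=\|v_+\|_p$. This function is positively homogeneous. It is subadditive because $(u+v)_+\le u_++v_+$ and the norm is monotone on $\mathbb R^m_+$. Moreover, $\sigma(e_i)=1$, $\sigma(-e_i)=0$, and $\|r\|_p=\sigma\circ r$ on $X$. Proposition 1.2 therefore gives the DC decomposition

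$$\|r\|_p=\Big(\|r\|_p+\sum_{i=1}^mc_if_i^+\Big)-\sum_{i=1}^mc_if_i^+,$$

which omits the terms $c_if_i^-$ that Corollary 1.1 would add. To our recollection, one-sided decompositions for monotone norms of nonnegative DC functions appear in Ref. 8, and we claim no novelty for this formula.
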